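# Sensitivity and length of the Lavrentiev path for state-constrained elliptic control problems without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a Lavrentiev regularized linear-quadratic elliptic control problem with continuous state bounds, in dimension two or three, is studied as a function of the regularization parameter. Hintermüller and Yousept proved that the state and the adjoint state are differentiable wherever strict complementarity holds. Without this assumption, we show that the one-sided derivatives have bounded variation on compact subintervals of $(0,\infty)$, in $L^1$ for the control and the multiplier and in Sobolev norms for the state and the adjoint state. The result is sharp: every countable subset of a bounded open parameter interval away from zero occurs as the set of corners in that interval. For vanishing parameter, we show that the speed of the path is determined, up to lower order terms, by the $L^2$-norm of the multiplier. Under a Slater condition, the path has finite length if the bounds have modulus of continuity $O(|\log r|^{-\gamma})$ with $\gamma>1$. It can have infinite length for $\gamma=1$.

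**Mathematics Subject Classification.** 49K40, 49K20, 90C31, 26B25.

*Keywords and phrases.* Bounded variation, delta-convex mappings, extrapolation, Lavrentiev regularization, path length, sensitivity, state constraints.

## 1. Introduction

Pointwise bounds on the state of an optimal control problem lead to Lagrange multipliers which in general are only measures [2]. Such problems are therefore often solved by following a path of regularized problems. We consider the model problem

$$
\begin{cases}
\text{minimize } \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{subject to } Ay=u \text{ in }\Omega,\quad y=0\text{ on }\Gamma,\quad y_a\le y\le y_b \text{ in }\Omega,
\end{cases}\tag{$P$}
$$

with a second order elliptic operator $A$, and its Lavrentiev regularization [11]

$$
\begin{cases}
\text{minimize } \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
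\text{subject to } Ay=u \text{ in }\Omega,\quad y=0\text{ on }\Gamma,\quad y_a\le \epsilon u+y\le y_b \text{ a.e. in }\Omega.
\end{cases}\tag{$P_\epsilon$}
$$

We write $u_\epsilon,y_\epsilon,p_\epsilon,\mu_\epsilon$ for the optimal control, state, adjoint state and multiplier of $(P_\epsilon)$.

Hintermüller and Yousept [10] proved that this path is locally Lipschitz continuous on $(0,\infty)$. Their main result, [10, Theorem 2.2], says that $y_\epsilon$ and $p_\epsilon$ are differentiable in $L^2(\Omega)$ at every $\epsilon$ where strict complementarity holds. They base an extrapolation method on it, and they name the length of the path as a subject for further study.

Without strict complementarity, the established sensitivity theory for pointwise constraints provides directional derivatives [1, 6, 7]. It does not say how much these derivatives can oscillate along the path, and it is this oscillation which determines the extrapolation error. For $\epsilon\to0$, the distance from $u_\epsilon$ to the solution of $(P)$ was estimated in [3, 4]. A bound on this distance does not by itself bound the derivative or the arc length. For the Moreau–Yosida path, related questions are treated in [8, 9].

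In this paper we extend [10, Theorem 2.2] in two directions, in neither of which strict complementarity is assumed.

First, the one-sided derivatives of the path have *bounded variation* on every compact subinterval of $(0,\infty)$; the norms are specified in Theorem 2.1. Hence the corners of the path have locally summable sizes. Conversely, every finite measure on a parameter interval describes the variation of the state sensitivity for suitable data, up to constant factors and a bounded density (Theorem 4.1).

Second, we determine the size of the derivative uniformly in $0<\epsilon\le1$. For symmetric $A$ the result is

$$
\big(\alpha\|\dot u_\epsilon\|_{L^2(\Omega)}^2+\|\dot y_\epsilon\|_{L^2(\Omega)}^2\big)^{1/2}=\alpha^{-1/2}\|\mu_\epsilon\|_{L^2(\Omega)}+O(1),
$$

and for general $A$ there is an additional error of order $\|\mu_\epsilon\|_{L^2(\Omega)}^{1/2}$ (Theorem 2.2). Under a Slater condition we deduce that the path has finite length if the bounds have modulus of continuity $O(|\log r|^{-\gamma})$ with $\gamma>1$ (Theorem 2.3). This is false for $\gamma=1$ (Theorem 4.2).

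The proof of bounded variation is modelled on the theory of delta-convex mappings of Veselý and Zajíček [13], in particular on their finite-dimensional inverse mapping theorem and their mixing lemma. Duda [5] proved a stability result for such inverses under finite-dimensional perturbations, and showed that the inverse mapping theorem fails in $\ell^1$. In our argument, compactness of the control-to-state operator takes the place of finite dimension.

After fixing the notation and recalling the optimality system, we prove the regularity results in Section 2. Section 3 applies them to extrapolation. Section 4 contains the two examples which establish sharpness.

### 1.1. General assumptions and notation

We work in the setting of [10]. The domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded and has a $C^{1,1}$ boundary $\Gamma$. The operator $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ has Lipschitz coefficients, not necessarily symmetric, and ellipticity constant $\theta>0$. Further, $\alpha>0$, $y_d\in L^2(\Omega)$, and $y_a,y_b\in C(\bar\Omega)$ with $y_a<y_b$. We assume that $(P)$ has a feasible point.

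We write $\|\cdot\|_q$ for the norm of $L^q=L^q(\Omega)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2$. The space $Y=H^2(\Omega)\cap H_0^1(\Omega)$ embeds continuously into $C^{0,1/2}(\bar\Omega)$, hence compactly into $C(\bar\Omega)$. The solution operators $S$ and $S^*$ of $A$ and $A^*$ are isomorphisms from $L^2$ onto $Y$, and

$$
(Sz,z)=(z,S^*z)\ge\theta\|\nabla S^*z\|^2 .
$$

We fix $1\le\beta<N/(N-1)$. By duality and by Stampacchia's estimate [12],

$$
\|Sz\|+\|S^*z\|+\|Sz\|_{W^{1,\beta}}+\|S^*z\|_{W^{1,\beta}}\le C\|z\|_1\qquad(z\in L^2).\tag{1.1}
$$

Finally, we set

$$
f(u)=\tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2,\quad H=\alpha I+S^*S,\quad u^\circ=H^{-1}S^*y_d,\quad T_\epsilon=S+\epsilon I .
$$

The operator $T_\epsilon$ is invertible on $L^2$, and expanding the square gives

$$
\|T_\epsilon z\|^2\ge\|Sz\|^2+\epsilon^2\|z\|^2,\qquad \|T^*_\epsilon z\|^2\ge\|S^*z\|^2+\epsilon^2\|z\|^2.\tag{1.2}
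$$

In particular, $\|T_\epsilon^{-1}S\|=\|ST_\epsilon^{-1}\|\le1$.

### 1.2. Standard results

Problem $(P_\epsilon)$ has a unique solution. To characterize it, let

$$
\Phi(w)=\max(w-y_b,0)-\max(y_a-w,0).
$$

**Theorem 1.1** ([11]; see also [10, Theorem 1.1 and (1.8)–(1.9)]). *A control $u_\epsilon$ solves $(P_\epsilon)$ if and only if there are $y_\epsilon,p_\epsilon\in Y$ and $\mu_\epsilon\in L^2$ with*

$$
y_\epsilon=Su_\epsilon,\qquad p_\epsilon=S^*(y_\epsilon-y_d+\mu_\epsilon),\qquad p_\epsilon+\alpha u_\epsilon+\epsilon\mu_\epsilon=0,\tag{1.3}
$$

$$
m_\epsilon=\Phi(w_\epsilon),\qquad\text{where}\quad m_\epsilon:=\frac{\epsilon^2}{\alpha}\mu_\epsilon,\quad w_\epsilon:=y_\epsilon-\frac\epsilon\alpha p_\epsilon.\tag{1.4}
$$

Here $\mu_\epsilon$ is the difference of the multipliers for the upper and the lower bound. Equations (1.3) imply

$$
u_\epsilon=u^\circ-H^{-1}T_\epsilon^*\mu_\epsilon,\qquad v_\epsilon:=T_\epsilon u_\epsilon=w_\epsilon-m_\epsilon,\tag{1.5}
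$$

so $\mu_\epsilon$ is unique as well. The strict complementarity condition of [10] requires that

$$
\mathcal B_\epsilon=\{w_\epsilon=y_a\}\cup\{w_\epsilon=y_b\}
$$

have measure zero.

## 2. Regularity of solutions to $(P_\epsilon)$

We first eliminate the state equation and the adjoint equation. With $K_\epsilon=\alpha\epsilon^{-2}T_\epsilon H^{-1}T_\epsilon^*-I$, equations (1.4) and (1.5) become

$$
w_\epsilon+K_\epsilon m_\epsilon=T_\epsilon u^\circ,\qquad m_\epsilon=\Phi(w_\epsilon).\tag{2.1}
$$

Conversely, a solution of (2.1) defines $\mu_\epsilon=\alpha\epsilon^{-2}m_\epsilon$ and, through (1.5), a solution of (1.3)–(1.4).

In Sections 2.1 and 2.2, constants may depend on the data and on a compact interval $\mathcal D=[\epsilon_l,\epsilon_u]\subset(0,\infty)$.

### 2.1. Lipschitz continuity

**Lemma 2.1.** *We have $K_\epsilon=K^{(0)}+\epsilon^{-1}K^{(1)}+\epsilon^{-2}K^{(2)}$. Each $K^{(i)}$ is self-adjoint on $L^2$, is bounded from $L^2$ to $Y$, and satisfies $\|K^{(i)}z\|\le C\|z\|_1$. Moreover, $u^\circ\in Y$ and $\|H^{-1}z\|_1\le C\|z\|_1$.*

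*Proof.* The coefficients are

$$
K^{(0)}=\alpha H^{-1}-I=-S^*SH^{-1},\quad K^{(1)}=\alpha(SH^{-1}+H^{-1}S^*),\quad K^{(2)}=\alpha SH^{-1}S^*.
$$

The first formula shows that $K^{(0)}$ maps $L^2$ to $Y$ and that $H^{-1}$ is bounded on $Y$. The assertions involving $Y$ follow. Next,

$$
|(K^{(i)}z,\phi)|\le\|z\|_1\|K^{(i)}\phi\|_\infty\le C\|z\|_1\|\phi\|.
$$

The last assertion follows from $\alpha H^{-1}=I+K^{(0)}$. $\square$

**Lemma 2.2.** *Let $z,g\in L^2$, and let $\chi$ be measurable with $0\le\chi\le1$. If $z+K_\epsilon(\chi z)=g$, then $\|\chi z\|\le\alpha^{-1}\|H\|\,\|g\|$.*

*Proof.* Put $n=\chi z$. Then $(z,n)\ge\|n\|^2$, and (1.2) gives

$$
(g,n)\ge((I+K_\epsilon)n,n)=\alpha\epsilon^{-2}(H^{-1}T_\epsilon^*n,T_\epsilon^*n)\ge\alpha\|H\|^{-1}\|n\|^2.\qquad\square
$$

We need the Lipschitz property of [10] in slightly stronger norms.

**Lemma 2.3.** *On $\mathcal D$, the functions $w_\epsilon,y_\epsilon,p_\epsilon$ are Lipschitz in $\epsilon$ with values in $Y$, and $m_\epsilon,\mu_\epsilon,u_\epsilon$ are Lipschitz with values in $C(\bar\Omega)$.*

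*Proof.* Pointwise, $\Phi$ is nondecreasing and 1-Lipschitz. Hence $m_s-m_t=\chi(w_s-w_t)$ with $0\le\chi\le1$. By (2.1),

$$
(w_s-w_t)+K_s(m_s-m_t)=(s-t)u^\circ+(K_t-K_s)m_t .
$$

Lemma 2.2 yields $\|m_s-m_t\|\le C|s-t|(1+\|m_t\|)$. Taking $t=\epsilon_l$ shows that $m$ is bounded in $L^2$, and hence it is Lipschitz in $L^2$. By (2.1), $w$ is then Lipschitz in $Y$ and $m$ in $C(\bar\Omega)$. The remaining assertions follow from (1.5) and (1.3). $\square$

### 2.2. Parameter sensitivity

For a function $F$ on $\mathcal D$ and points $s<r<t$, we denote the change of slope at $r$ by

$$
\Delta F=\Delta F(s,r,t)=\frac{F(t)-F(r)}{t-r}+\frac{F(s)-F(r)}{r-s}.
$$

For $F(\epsilon)=\epsilon^2$ this equals $t-s$. If $F$ is Lipschitz and $L$ is a smooth operator-valued function, then

$$
\begin{aligned}
\Delta(LF)&=L(r)\Delta F+(\Delta L)F(t)+\frac{L(r)-L(s)}{r-s}\big(F(t)-F(s)\big)\\
&=L(r)\Delta F+O(t-s).
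\end{aligned}\tag{2.2}
$$

Let $X$ be a Banach space. Following [13], we say that $\psi:\mathcal D\to\mathbb R$ *controls* $F:\mathcal D\to X$ if $\|\Delta F\|_X\le\Delta\psi$ for all triples. Equivalently, $\lambda\circ F+\psi$ is convex for every $\lambda$ in the unit ball of $X^*$. In particular, $\psi$ is convex.

The next lemma is a variant of the mixing lemma [13, Lemma 4.8].

**Lemma 2.4.** *Let $F:\mathcal D\to X$ and $\psi_1,\dots,\psi_n:\mathcal D\to\mathbb R$ be Lipschitz. Suppose that for every interior point $r$ there is an index $j$ such that*

$$
\|\Delta F(s,r,t)\|_X\le\Delta\psi_j(s,r,t)\quad\text{for all }s,t\in\mathcal D\text{ with }s<r<t.\tag{2.3}
$$

*Then $F$ is controlled by a Lipschitz function.*

*Proof.* Let $E_j$ consist of the endpoints of $\mathcal D$ and of all $r$ for which (2.3) holds with index $j$. These sets are closed and cover $\mathcal D$. Let $F_j$ and $\tilde\psi_j$ be obtained from the restrictions of $F$ and $\psi_j$ to $E_j$ by affine interpolation across the gaps of $E_j$. They are Lipschitz.

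For $\|\lambda\|_{X^*}\le1$ we have $\Delta(\lambda\circ F+\psi_j)\ge0$ on all triples from $E_j$. The interpolant $\lambda\circ F_j+\tilde\psi_j$ therefore has a supporting line at each interior point of $\mathcal D$, and is convex. Thus $\tilde\psi_j$ controls $F_j$.

Put $d_{jk}=\|F_j-F_k\|_X$. The triangle inequality gives $\Delta d_{jk}\ge-\|\Delta(F_j-F_k)\|_X$. Hence every summand of the Lipschitz function

$$
\psi=\sum_{j,k=1}^n\big(d_{jk}+\tilde\psi_j+\tilde\psi_k\big)
$$

is convex.

Fix an interior point $r$. Let $s<r<t$ be so close to $r$ that every $E_i$ meeting $[s,t]$ contains $r$. Choose $j,k$ with $s\in E_j$ and $t\in E_k$. Then $F_j(r)=F_k(r)=F(r)$, so $d_{jk}(r)=0$ and

$$
\|\Delta F\|_X\le\|\Delta F_j\|_X+\frac{d_{jk}(t)}{t-r}\le\Delta\tilde\psi_j+\Delta d_{jk}\le\Delta\psi .
$$

Thus the continuous function $\phi=\lambda\circ F+\psi$ satisfies $\Delta\phi(s,r,t)\ge0$ for every $r$ and all $s,t$ sufficiently close to $r$. Such a function is convex. Otherwise $\phi$ minus one of its chords would have a positive maximum between the endpoints of that chord, and $\Delta\phi$ would be negative at the leftmost maximizer. $\square$

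We now verify (2.3) for the path. Set

$$
Z_\epsilon=(u_\epsilon,\mu_\epsilon,y_\epsilon,p_\epsilon),\qquad \mathcal X=L^1\times L^1\times W_0^{1,\beta}(\Omega)\times W_0^{1,\beta}(\Omega).
$$

**Lemma 2.5.** *The mapping $Z:\mathcal D\to\mathcal X$ is controlled by a Lipschitz function.*

*Proof.* Fix $s<r<t$. Let $m^b_\epsilon=\max(w_\epsilon-y_b,0)$ and $m^a_\epsilon=\max(y_a-w_\epsilon,0)$. Let $\chi^b$ and $\chi^a$ be the characteristic functions of the disjoint sets $\{w_r>y_b\}$ and $\{w_r<y_a\}$. The subgradient inequality for $\max(\cdot,0)$ gives, pointwise in $\Omega$,

$$
\nu^b:=\Delta m^b-\chi^b\Delta w\ge0,\qquad \nu^a:=\Delta m^a+\chi^a\Delta w\ge0 .
$$

Put $\chi=\chi^a+\chi^b$, $\sigma_r=\chi^b-\chi^a$ and $\mathcal N=\|\nu^a\|_1+\|\nu^b\|_1$. Since $m=m^b-m^a$ and $|m|=m^a+m^b$,

$$
\Delta m=\chi\Delta w+\nu^b-\nu^a,\qquad \mathcal N=\Delta\|m\|_1-(\sigma_r,\Delta w).\tag{2.4}
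$$

By (2.1), (2.2) and Lemma 2.3,

$$
\Delta w+K_r\Delta m=e,\qquad\|e\|\le C(t-s).\tag{2.5}
$$

Hence $\Delta w+K_r(\chi\Delta w)=e-K_r(\nu^b-\nu^a)$. Lemmas 2.1 and 2.2 give $\|\chi\Delta w\|\le C(\mathcal N+t-s)$. By (2.4),

$$
\|\Delta m\|_1\le C_1(\mathcal N+t-s),\tag{2.6}
$$

with $C_1$ independent of the triple.

The function $\sigma_r$ in (2.4) depends on $r$, and we next replace it by one of finitely many fixed functions. The operators $K^{(i)}:L^2\to C(\bar\Omega)$ are compact. Hence there are $\zeta_1,\dots,\zeta_n$ in the unit ball of $L^\infty$ such that, for each $r$, some index $j=j(r)$ satisfies

$$
\|K_r(\sigma_r-\zeta_j)\|_\infty\le\frac1{2C_1}.
$$

Define the Lipschitz functions $h_j(\epsilon)=\|m_\epsilon\|_1-(\zeta_j,w_\epsilon)$. For $j=j(r)$, (2.4), (2.5) and the symmetry of $K_r$ yield

$$
\begin{aligned}
\mathcal N&=\Delta h_j+\big(K_r(\sigma_r-\zeta_j),\Delta m\big)-(\sigma_r-\zeta_j,e)\\
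&\le\Delta h_j+\frac{\|\Delta m\|_1}{2C_1}+C(t-s).
\end{aligned}
$$

Inserting this in (2.6) and absorbing the term with $\|\Delta m\|_1$, we obtain

$$
\|\Delta m\|_1\le\Delta\big(2C_1h_j+C_2\epsilon^2\big).
$$

The index $j$ depends on $r$ but not on $s,t$. By Lemma 2.4, $m:\mathcal D\to L^1$ has a Lipschitz control function $\psi$.

Finally, (2.2), (1.5), (1.1) and Lemma 2.1 give $\|\Delta\mu\|_1+\|\Delta u\|_1\le C(\|\Delta m\|_1+t-s)$. Since $\Delta y=S\Delta u$ and $\Delta p=S^*(\Delta y+\Delta\mu)$, estimate (1.1) shows that $C(\psi+\epsilon^2)$ controls $Z$. $\square$

The directional derivative of $\Phi$ at $w_\epsilon$ is

$$
\Phi'_\epsilon(z)=1_{\{m_\epsilon\ne0\}}\,z+1_{\{w_\epsilon=y_b\}}\max(z,0)+1_{\{w_\epsilon=y_a\}}\min(z,0).
$$

Right and left derivatives in $\epsilon$ are marked by a dot and the superscripts $+$ and $-$.

**Theorem 2.1.** *Let $2\le q<\infty$ and $\mathcal X_q=L^q\times L^q\times Y\times Y$. Under the assumptions of Section 1.1 alone, the following hold.*

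*(i) The derivatives $\dot Z^\pm_\epsilon$ exist in the norm of $\mathcal X_q$ at every $\epsilon>0$. In this norm, $\dot Z_t^\pm\to\dot Z^+_\epsilon$ as $t\downarrow\epsilon$, and $\dot Z_t^\pm\to\dot Z^-_\epsilon$ as $t\uparrow\epsilon$.*

*(ii) For every compact interval $\mathcal D\subset(0,\infty)$ there is a constant $C(\mathcal D)$ such that*

$$
\sum_{i=1}^n\|\dot Z^\pm_{t_i}-\dot Z^\pm_{t_{i-1}}\|_{\mathcal X}\le C(\mathcal D)\quad\text{for all }n\text{ and all }t_0<\dots<t_n\text{ in }\mathcal D.
$$

*(iii) The set $\Sigma=\{\epsilon>0:\dot Z^+_\epsilon\neq\dot Z^-_\epsilon\}$ is at most countable, and*

$$
\sum_{\epsilon\in\Sigma\cap\mathcal D}\|\dot Z^+_\epsilon-\dot Z^-_\epsilon\|_{\mathcal X}\le C(\mathcal D).
$$

*(iv) For each sign, $(\dot w^\pm_\epsilon,\dot m^\pm_\epsilon)$ is the unique solution in $L^2\times L^2$ of*

$$
\dot w+K_\epsilon\dot m=u^\circ-\dot K_\epsilon m_\epsilon,\qquad\dot m=\pm\Phi'_\epsilon(\pm\dot w).\tag{2.7}
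$$

*The following are equivalent: $\epsilon\notin\Sigma$; the state is differentiable in $L^2$ at $\epsilon$; $\dot w^+_\epsilon=0$ a.e. on $\mathcal B_\epsilon$.*

*Proof.* We first use the standard passage from a control function to derivatives, cf. [14]. Let $\psi$ control $Z$ on an interval containing $\mathcal D$ in its interior, and write $F[s,t]=(F(t)-F(s))/(t-s)$. For $\epsilon<r<t$,

$$
F[\epsilon,t]-F[\epsilon,r]=\frac{t-r}{t-\epsilon}\,\Delta F(\epsilon,r,t).
$$

Hence $\|Z[\epsilon,t]-Z[\epsilon,r]\|_{\mathcal X}\le\psi[\epsilon,t]-\psi[\epsilon,r]$. As $\psi$ has a right derivative, so does $Z$ in $\mathcal X$. Left derivatives are treated in the same way.

Convexity of $\lambda\circ Z+\psi$ for all $\|\lambda\|_{\mathcal X^*}\le1$ now gives

$$
\|\dot Z_t^{\pm}-\dot Z_s^{\pm}\|_{\mathcal X}\le\dot\psi^{\pm}(t)-\dot\psi^{\pm}(s)\quad(s<t),\qquad
\|\dot Z_t^+-\dot Z_t^-\|_{\mathcal X}\le\dot\psi^+(t)-\dot\psi^-(t).
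$$

In the first inequality the signs at $s$ and at $t$ may be chosen independently. This proves (ii), (iii), and (i) with $\mathcal X$ in place of $\mathcal X_q$.

By Lemma 2.3, the difference quotients and derivatives of $u$ and $\mu$ are locally bounded in $L^\infty$. Their convergence in $L^1$ therefore implies convergence in $L^q$. Equations (1.3) then give convergence in $Y$ for $y$ and $p$. This proves (i).

In particular, the difference quotients of $w$ converge uniformly on $\bar\Omega$, and differentiation of (2.1) yields (2.7). The maps $z\mapsto\pm\Phi'_\epsilon(\pm z)$ are pointwise nondecreasing and 1-Lipschitz. Uniqueness thus follows from Lemma 2.2, applied to the difference of two solutions.

The two maps agree at $z$ if and only if $z=0$ a.e. on $\mathcal B_\epsilon$. Consequently, $\epsilon\notin\Sigma$ implies $\dot w_\epsilon^+=0$ on $\mathcal B_\epsilon$. Conversely, if $\dot w_\epsilon^+=0$ on $\mathcal B_\epsilon$, then $(\dot w^+_\epsilon,\dot m^+_\epsilon)$ solves (2.7) for both signs, and $\epsilon\notin\Sigma$ by uniqueness. Finally,

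$$
\dot y^+_\epsilon-\dot y^-_\epsilon=-SH^{-1}T_\epsilon^*(\dot\mu^+_\epsilon-\dot\mu^-_\epsilon),
$$

and the operator on the right is injective. So differentiability of $y$ implies that of $\mu$, and hence that of $Z$. $\square$

**Remark 2.1.** Under strict complementarity, the last condition in (iv) holds trivially. We recover [10, Theorem 2.2], with $H^2(\Omega)$ in place of $L^2(\Omega)$. The existence of one-sided derivatives and their characterization are of the kind known from [1, 6, 7]. The main new assertions are the bounds in (ii) and (iii). For $\beta\ge6/5$, these bounds apply in particular to the $L^2$-norms of $\dot y$ and $\dot p$.

**Remark 2.2.** Differentiation of the last equation in (1.3) gives $\dot p+\alpha\dot u+\epsilon\dot\mu+\mu_\epsilon=0$. The term $\mu_\epsilon$ is missing in [10, (2.27)]. It is essential in what follows.

### 2.3. Vanishing regularization parameter

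Theorem 2.1 gives no uniform bound for $C(\mathcal D)$ as $\epsilon_l\to0$. The derivative itself, however, can be described uniformly. In this subsection all constants are independent of $\epsilon\in(0,1]$. Let $V(\epsilon)=f(u_\epsilon)$.

**Lemma 2.6.** *Let $\hat u$ be feasible for $(P)$. Then, for $0<\epsilon\le1$,*

$$
V(\epsilon)\le f(\hat u)+C\epsilon,\qquad\|u_\epsilon\|+\|S\mu_\epsilon\|+\|S^*\mu_\epsilon\|+\epsilon\|\mu_\epsilon\|+\|w_\epsilon\|_Y\le C.
$$

*The constant depends only on $\Omega,A,\alpha,y_d$ and an upper bound for $\|\hat u\|$.*

*Proof.* The control $\hat u_\epsilon=T_\epsilon^{-1}S\hat u$ is feasible for $(P_\epsilon)$. It satisfies $\|\hat u_\epsilon\|\le\|\hat u\|$ and $S\hat u_\epsilon=S\hat u-\epsilon\hat u_\epsilon$. This gives the bounds for $V(\epsilon)$ and $u_\epsilon$.

By (1.5), $T_\epsilon^*\mu_\epsilon$ is bounded, and by (1.2) so are $S^*\mu_\epsilon$ and $\epsilon\mu_\epsilon$. The identity $(S\mu_\epsilon,z)=(S^*\mu_\epsilon,AS^*z)$ bounds $S\mu_\epsilon$. Finally, (1.3) bounds $y_\epsilon$ and $\epsilon p_\epsilon$ in $Y$. $\square$

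We use the energy norm $|z|_H=(Hz,z)^{1/2}=(\alpha\|z\|^2+\|Sz\|^2)^{1/2}$, which is equivalent to $\|z\|$.

**Theorem 2.2.** *For all $0<\epsilon\le1$ and both signs,*

$$
\Big|\,|\dot u_\epsilon^\pm|_H-\alpha^{-1/2}\|\mu_\epsilon\|\,\Big|\le C\big(1+\|\mu_\epsilon\|^{1/2}\big).
$$

*If $A=A^*$, the right-hand side can be replaced by $C$.*

*Proof.* We omit $\epsilon$ and the sign. By (2.7), at almost every point $\dot m$ equals either $0$ or $\dot w$, and it equals $\dot w$ where $m\ne0$. Since $\dot v=\dot w-\dot m$, we have $m\dot v=\dot m\dot v=0$, and therefore

$$
\mu\dot v=\dot\mu\dot v=0\quad\text{a.e. in }\Omega.\tag{2.8}
$$

Differentiating (1.5) gives $T^*\dot\mu=-(H\dot u+\mu)$ and $\dot v=T\dot u+u$. With $a=H^{-1}\mu$ and $b=T^{-1}u$, the identity $(\dot\mu,\dot v)=0$ thus reads $(H(\dot u+a),\dot u+b)=0$. Equivalently,

$$
\Big|\dot u+\frac{a+b}2\Big|_H=\Big|\frac{a-b}2\Big|_H.\tag{2.9}
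$$

By Lemma 2.6, $\alpha a-\mu=-H^{-1}S^*S\mu$ is bounded in $L^2$. Next, we have

$$
\alpha u=-S^*(y-y_d)-T\mu-(S^*-S)\mu,\qquad S^*=SAS^*,\qquad S^*-S=S(A-A^*)S^*.
$$

It follows that

$$
\alpha b+\mu=-T^{-1}S\big[AS^*(y-y_d)+(A-A^*)S^*\mu\big].
$$

The second order terms in $A-A^*$ cancel, so $\|(A-A^*)z\|\le C\|\nabla z\|$ for $z\in Y$. Moreover, $\theta\|\nabla S^*\mu\|^2\le(\mu,S^*\mu)\le C\|\mu\|$. Hence $\|\alpha b+\mu\|\le C(1+\|\mu\|^{1/2})$, and $\|\alpha b+\mu\|\le C$ if $A=A^*$.

Up to errors of this size, $(a+b)/2$ vanishes and $(a-b)/2$ equals $\mu/\alpha$. Since $0\le|\mu|_H-\alpha^{1/2}\|\mu\|\le\|S\mu\|\le C$, the assertion follows from (2.9). $\square$

By the length of the path we mean $\int_0^1\|\dot u_\epsilon\|\,d\epsilon$. Up to constant factors, this is also the length of $(u_\epsilon,y_\epsilon)_{0<\epsilon\le1}$ in $L^2\times Y$. Theorem 2.2 has the following immediate consequence.

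**Corollary 2.1.** *The path has finite length if and only if $\int_0^1\|\mu_\epsilon\|\,d\epsilon<\infty$. The mapping $\epsilon\mapsto u_\epsilon\in L^2$ is Lipschitz on $(0,1]$ if and only if $\sup_{0<\epsilon\le1}\|\mu_\epsilon\|<\infty$.*

To express the first criterion in terms of the data, we introduce the following condition.

**Assumption 2.1** (with exponent $\gamma>0$). There are $\hat u\in L^2$ and $\delta>0$ with $y_a+\delta\le S\hat u\le y_b-\delta$, and

$$
|y_a(x)-y_a(x')|+|y_b(x)-y_b(x')|\le C\,\big|\log|x-x'|\big|^{-\gamma}\quad\text{for }0<|x-x'|\le\tfrac12 .
$$

Hölder continuous bounds satisfy the second requirement for every $\gamma$.

**Theorem 2.3.** *If Assumption 2.1 holds with $\gamma>1$, then the path has finite length, and*

$$
\int_0^\epsilon\|\dot u_t\|\,dt\le C|\log\epsilon|^{(1-\gamma)/2}\qquad(0<\epsilon\le\tfrac14).
$$

*Proof.* As in [9], we use the derivative of the value function and an interpolation estimate for the constraint violation. Feasibility is restored by means of the Slater point, as in [3, 4].

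The function $V$ is locally Lipschitz, and $\nabla f(u_t)=-T_t^*\mu_t$. By (2.8), $\dot V(t)=-(\mu_t,\dot v_t-u_t)=(\mu_t,u_t)$. Equations (1.3) and Lemma 2.6 give

$$
\alpha\dot V(t)=-(S\mu_t,y_t-y_d)-(\mu_t,S^*\mu_t)-t\|\mu_t\|^2\le C-t\|\mu_t\|^2.\tag{2.10}
$$

Since $y_a\le v_\epsilon\le y_b$, we have $|\Phi(y_\epsilon)|\le\epsilon|u_\epsilon|$, and so $\|\Phi(y_\epsilon)\|\le C\epsilon$. The states are bounded in $C^{0,1/2}(\bar\Omega)$. Hence the functions $\Phi(y_\epsilon)$ have the common modulus of continuity $C|\log r|^{-\gamma}$. Averaging over the intersection of $\Omega$ with a ball of radius $\sqrt\epsilon$, we find

$$
\eta:=\|\Phi(y_\epsilon)\|_\infty\le C|\log\epsilon|^{-\gamma}+C\epsilon^{1-N/4}\le C|\log\epsilon|^{-\gamma}.
$$

The control $\tilde u=(\delta u_\epsilon+\eta\hat u)/(\delta+\eta)$ is feasible for $(P)$ and bounded independently of $\epsilon$. By convexity, $f(\tilde u)\le V(\epsilon)+C\eta$. Lemma 2.6, applied with $\tilde u$, gives $V(\epsilon^2)\le V(\epsilon)+C\eta+C\epsilon^2$. Integrating (2.10), we obtain

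$$
\int_{\epsilon^2}^\epsilon t\|\mu_t\|^2dt\le C|\log\epsilon|^{-\gamma}.
$$

Since $\int_{\epsilon^2}^\epsilon dt/t=|\log\epsilon|$, the Cauchy–Schwarz inequality yields

$$
\int_{\epsilon^2}^\epsilon\|\mu_t\|\,dt\le C|\log\epsilon|^{(1-\gamma)/2}.
$$

We apply this with $\epsilon^{2^k}$ in place of $\epsilon$, for $k\ge0$, and sum the resulting geometric series. Theorem 2.2 completes the proof. $\square$

## 3. Extrapolation-based initialization

Let $\epsilon_0>\epsilon_1>\dots>\epsilon_M$. The method of [10] starts the semismooth Newton iteration for $(P_{\epsilon_{n+1}})$ from the state and adjoint components of

$$
Z^0_{n+1}=Z_{\epsilon_n}+\frac{\epsilon_{n+1}-\epsilon_n}{\epsilon_n-\epsilon_{n-1}}\big(Z_{\epsilon_n}-Z_{\epsilon_{n-1}}\big).
$$

The following bound for these predictors holds even if the corners of the path are dense.

**Corollary 3.1.** *For every compact interval $\mathcal D\subset(0,\infty)$ there is a constant $C(\mathcal D)$ such that, for all $M$ and all $\epsilon_0>\dots>\epsilon_M$ in $\mathcal D$,*

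$$
\sum_{n=1}^{M-1}\frac{\|Z_{\epsilon_{n+1}}-Z^0_{n+1}\|_{\mathcal X}}{\epsilon_n-\epsilon_{n+1}}\le C(\mathcal D).
$$

*Proof.* The $n$-th term equals $\|\Delta Z(\epsilon_{n+1},\epsilon_n,\epsilon_{n-1})\|_{\mathcal X}$. It is at most $\Delta\psi(\epsilon_{n+1},\epsilon_n,\epsilon_{n-1})$, where $\psi$ is a Lipschitz control function for $Z$ from Lemma 2.5. These bounds telescope to at most twice the Lipschitz constant of $\psi$. $\square$

Thus the sum of all prediction errors in $\mathcal X$ is $O(h)$, where $h$ is the largest step. On an equidistant partition of $\mathcal D$, the mean error is $O(h^2)$. For classical continuation, which starts from $Z_{\epsilon_n}$, the errors sum to at least $\|Z_{\epsilon_0}-Z_{\epsilon_M}\|_{\mathcal X}$, however small the steps are.

## 4. Examples

Both constructions work for any $\Omega$, $A$ and $\alpha$ as in Section 1.1. We fix a point $x_0\in\Omega$.

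### 4.1. Example 1: prescribed variation

**Theorem 4.1.** *Let $0<\epsilon_l<\epsilon_u$, and let $\omega$ be a finite nonnegative Borel measure on $(\epsilon_l,\epsilon_u)$. There are $y_d\in L^2$, continuous bounds $y_a<0<y_b$ and constants $c,C>0$ such that*

$$
c\,\omega((s,t])-C(t-s)\le\|\dot y_t^+-\dot y_s^+\|\le C\omega((s,t])+C(t-s)\tag{4.1}
$$

*whenever $\epsilon_l<s<t<\epsilon_u$. Strict complementarity holds at $\epsilon\in(\epsilon_l,\epsilon_u)$ if and only if $\omega(\{\epsilon\})=0$.*

*Proof.* We prescribe the parameter $\tau(x)$ at which the point $x$ becomes active, and construct the upper bound from it.

*Step 1: the target and the function $\tau$.* Choose $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ and $\varphi=1$ near $x_0$. Set $y_d=A^*H\varphi$, so that $u^\circ=\varphi$. Let $B$ be a ball of small radius $\rho$ about $x_0$ on which $\varphi=1$.

Let $\tilde\omega$ be the sum of $\omega$ and Lebesgue measure on $\mathcal D=[\epsilon_l,\epsilon_u]$, normalized to mass one. Its distribution function is strictly increasing. Hence

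$$
Q(\xi)=\min\{t\in\mathcal D:\tilde\omega([\epsilon_l,t])\ge\xi\}
$$

is continuous on $[0,1]$, and $Q(1)=\epsilon_u$. Put $\tau(x)=Q(|x-x_0|^N/\rho^N)$ in $B$ and $\tau=\epsilon_u$ elsewhere. Then $\tau$ is continuous, and

$$
|\{s<\tau\le t\}|=|B|\,\tilde\omega((s,t])\qquad(\epsilon_l<s<t<\epsilon_u).\tag{4.2}
$$

*Step 2: the bounds.* Consider the Banach space of Lipschitz maps $k:\mathcal D\to C(\bar\Omega)$ with $k(\epsilon_l)=0$, normed by the Lipschitz constant $\operatorname{Lip}k$. For such $k$ define

$$
G(t,x)=t-k(t)(x),\qquad n^k_\epsilon(x)=G\big(\max(\epsilon,\tau(x)),x\big)-G\big(\tau(x),x\big).
$$

The function $n^k_\epsilon$ vanishes outside $B$, and $n^k_{\epsilon_l}=0$. As maps from $\mathcal D$ to $L^2$,

$$
\operatorname{Lip}n^k\le|B|^{1/2}(1+\operatorname{Lip}k),\qquad\operatorname{Lip}(n^k-n^{k'})\le|B|^{1/2}\operatorname{Lip}(k-k').
$$

By Lemma 2.1, for small $B$ the map $k\mapsto(\epsilon\mapsto K_\epsilon n^k_\epsilon)$ is a contraction of the ball $\{\operatorname{Lip}k\le\frac12\}$ into itself. Let $k$ be its fixed point. Then $G(\cdot,x)$ has slopes in $[\frac12,\frac32]$, and $G\ge\epsilon_l$. Define

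$$
y_a=-\epsilon_u,\qquad y_b(x)=(S\varphi)(x)+G(\tau(x),x),\qquad w_\epsilon=T_\epsilon\varphi-k(\epsilon).
$$

The maximum principle gives $S\varphi\ge0$. Hence $y_b>0$ and $w_\epsilon>y_a$. Moreover,

$$
(w_\epsilon-y_b)(x)=G(\epsilon,x)-G(\tau(x),x)-\epsilon(1-\varphi(x)),
$$

which implies $\Phi(w_\epsilon)=n^k_\epsilon$. Thus $(w_\epsilon,n_\epsilon^k)$ solves (2.1), and $m_\epsilon=n^k_\epsilon$.

For $\epsilon_l<\epsilon<\epsilon_u$ we read off

$$
\mathcal B_\epsilon=\{\tau=\epsilon\},\qquad\dot m_\epsilon^+=1_{\{\tau\le\epsilon\}}\dot w_\epsilon^+,\qquad\tfrac12\le\dot w^+_\epsilon\le\tfrac32\ \text{ in }B.
$$

Together with (4.2), this proves the assertion on strict complementarity.

*Step 3: the estimate.* Let $d=\dot m^+_t-\dot m^+_s$ and $e=1_{\{s<\tau\le t\}}\dot w_t^+\ge0$. By (4.2), $\|e\|_1$ lies between $\frac12$ and $\frac32$ times $|B|\,\tilde\omega((s,t])$. We have

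$$
d-e=1_{\{\tau\le s\}}(\dot w_t^+-\dot w_s^+),
$$

and (2.7) gives $\dot w_t^+-\dot w_s^+=-K_sd+O(t-s)$ in $L^2$. Therefore

$$
\|d-e\|_1\le C_0|B|^{1/2}\|d\|_1+C(t-s),
$$

where $C_0$ comes from Lemma 2.1 and does not depend on $B$. We may assume from the outset that $C_0|B|^{1/2}\le\frac13$. Then $\|d-e\|_1\le\frac12\|e\|_1+C(t-s)$, and consequently

$$
\|d\|_1\le\tfrac32\|e\|_1+C(t-s),\qquad(d,\varphi)=\int_B d\,dx\ge\tfrac12\|e\|_1-C(t-s).\tag{4.3}
$$

By (1.5), we have in $L^2$

$$
\dot y_t^+-\dot y_s^+=-\alpha s^{-2}SH^{-1}T_s^*d+O(t-s).
$$

The upper bound in (4.1) follows from (4.3), (1.1) and Lemma 2.1.

For the lower bound, note that $T_s^{-1}\varphi=s^{-1}(\varphi-ST_s^{-1}\varphi)$ is bounded in $Y$ for $s\in\mathcal D$. Hence $\phi_s=A^*HT_s^{-1}\varphi$ is bounded in $L^2$. Since $(SH^{-1}T_s^*d,\phi_s)=(d,\varphi)$, the lower bound follows from (4.3). $\square$

**Remark 4.1.** Letting $s\uparrow t$ in (4.1) shows that $\|\dot y_t^+-\dot y_t^-\|$ is comparable to $\omega(\{t\})$. So $\Sigma\cap(\epsilon_l,\epsilon_u)$ can be any countable subset of the interval, with jumps comparable to any summable positive weights. If instead $\omega$ is a Cantor measure, strict complementarity holds throughout $(\epsilon_l,\epsilon_u)$, but $\dot y$ is not absolutely continuous. Thus bounded variation cannot be improved to absolute continuity even under the hypothesis of [10].

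### 4.2. Example 2: a path of infinite length

**Theorem 4.2.** *For $y_d=0$ there are bounds which satisfy Assumption 2.1 with $\gamma=1$ and for which*

$$
\|\mu_\epsilon\|\ge\frac{c}{\epsilon|\log\epsilon|}
$$

*for some $c>0$ and all small $\epsilon$. The corresponding path has infinite length.*

*Proof.* Choose $\hat y\in C_c^\infty(\Omega)$ with $-2\le\hat y\le0$ and $\hat y=-2$ near $x_0$, and put $\hat u=A\hat y$. By Lemma 2.6 there is a number $L$ such that

$$
|w_\epsilon(x)|\le L,\qquad|w_\epsilon(x)-w_\epsilon(x')|\le L|x-x'|^{1/2}
$$

for all $\epsilon\le1$ and *all* bounds for which $\hat u$ is feasible for $(P)$.

Let $\ell(r)=2+\log(\operatorname{diam}\Omega/r)$ for $0<r\le\operatorname{diam}\Omega$, with the convention $1/\ell(0)=0$. Define

$$
y_a=-L-3,\qquad y_b(x)=-1+\frac{\Lambda}{\ell(|x-x_0|)}.
$$

We take $\Lambda$ so large that $y_b\ge\hat y+1$ and

$$
\frac{\Lambda}{2\ell(r)^2}-L(2r)^{1/2}\ge\frac1{\ell(r)^2}\qquad(0<r\le\operatorname{diam}\Omega).\tag{4.4}
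$$

The function $1/\ell$ is increasing and concave, so $\Lambda/\ell$ is a modulus of continuity for $y_b$. Hence Assumption 2.1 holds with $\gamma=\delta=1$. Since $w_\epsilon>y_a$, we have $m_\epsilon=\max(w_\epsilon-y_b,0)$.

The functions $m_\epsilon$ are equicontinuous, and $\|m_\epsilon\|\le C\epsilon$ by Lemma 2.6. They therefore tend to zero uniformly. For small $\epsilon$ it follows that $w_\epsilon(x_0)\le-\frac12$, and hence $\|w_\epsilon\|\ge c$. As $u^\circ=0$, equation (2.1) reads $w_\epsilon=-K_\epsilon m_\epsilon$. Lemma 2.1 then gives

$$
\|m_\epsilon\|_1\ge c\epsilon^2.\tag{4.5}
$$

Let $x_1$ be a point of the support of $m_\epsilon$ farthest from $x_0$. Put $r=|x_1-x_0|>0$ and $\ell=\ell(r)$. Then $w_\epsilon(x_1)\ge y_b(x_1)$. For $x\in\Omega$ with $|x-x_0|\le r/3$ we have $\ell(|x-x_0|)\ge\ell+1$, so (4.4) yields

$$
w_\epsilon(x)-y_b(x)\ge\Lambda\Big(\frac1\ell-\frac1{\ell+1}\Big)-L(2r)^{1/2}\ge\ell^{-2}.
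$$

Thus $\|m_\epsilon\|_1\ge cr^N\ell^{-2}$. The support of $m_\epsilon$ has measure at most $Cr^N$. By the Cauchy–Schwarz inequality and (4.5),

$$
\|m_\epsilon\|^2\ge cr^{-N}\|m_\epsilon\|_1^2\ge c\,\epsilon^2\ell^{-2}.
$$

Finally, $c\epsilon^2\le\|m_\epsilon\|_1\le Cr^N$ implies $\ell\le C|\log\epsilon|$. Since $\mu_\epsilon=\alpha\epsilon^{-2}m_\epsilon$, the claimed lower bound follows. It is not integrable at zero, so the length is infinite by Corollary 2.1. $\square$

## 5. Conclusion

For the linear-quadratic problem considered here, the derivative of the Lavrentiev path has locally bounded variation whether or not strict complementarity holds. Example 1 shows that every finite measure can appear in this variation. As the parameter vanishes, the speed of the path is governed by the $L^2$-norm of the multiplier. Under a Slater condition, the exponent $\gamma=1$ is the threshold for finite length in the scale of logarithmic moduli of continuity. We have not determined how fast the constant $C(\mathcal D)$ of Theorem 2.1 can grow as $\epsilon_l\to0$.
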